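# Sharp Rates for Fréchet Oblique Forests on Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Qiu and Yu bounded the risk of Fréchet oblique forests by $N^{-2/\{(q+1)(s+2)\}}$, where $N$ is the subsample size, $q$ is the bracketing exponent of the splits and $s>2$ measures local ridge variation. We determine the best exponent available under their assumptions when the predictors are distributions on the line. For an atomless anchor it is the larger value $2/(s+2q+2)$, with upper and lower bounds that match up to logarithms. For an anchor with an atom, the original bound is sharp up to a constant. The lower bounds use explicit tree rules that secure any prescribed fraction $\kappa<1$ of the best least-squares gain at every node. They hold at every depth up to $\log_2N$ and for any number of trees.

## 1 Introduction

Probability distributions often serve as predictors, as when an age profile or an income distribution is used to explain an outcome. For a response in a metric space $(\mathcal M_Y,d_Y)$, the regression target is
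$$
f^\star(x)\in\operatorname*{argmin}_{\omega\in\mathcal M_Y}M(x,\omega),\qquad M(x,\omega)=\mathbb E\{d_Y^2(Y,\omega)\mid X=x\}.
$$
Chen, Qiu and Yu (2026) estimate it by Fréchet oblique forests, which threshold an Alexandrov inner product at a fixed anchor. Their analysis extends the Euclidean theory of Cattaneo, Chandak and Klusowski (2024). It reaches infinite-dimensional predictors by allowing split entropy of order $\varepsilon^{-q}$, at the price of dividing the Euclidean exponent $2/(s+2)$ by $q+1$. We ask whether that price is necessary.

Lower bounds for trees are known in other settings. Tan, Agarwal and Yu (2022) treat honest axis-aligned trees, and Tan, Klusowski and Balasubramanian (2024) treat greedy partitioning of binary features. Cattaneo, Klusowski and Tian (2022) derive slow pointwise rates from the preference of CART for unbalanced cuts on noise (Breiman et al., 1984). Our examples exploit the same preference. They must also satisfy the balance and approximation conditions behind the upper bound. In addition, they must survive averaging, which can reduce even the order of the bias (Arlot and Genuer, 2014).

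We obtain three results.

1. At an atomless anchor, polynomial split entropy forces most of the predictor law into a finite-dimensional subspace. The sufficient condition of Chen, Qiu and Yu is therefore necessary, up to a logarithm.
2. This structure improves the exponent to $2/(s+2q+2)$, for example from $1/9$ to $1/5$ when $s=4$ and $q=2$. Neither the old rate nor the new one needs their split-compatibility assumption.
3. The new exponent is sharp at every atomless anchor, and the old one is sharp at every other anchor, even for nearly greedy rules.

The lower bounds concern these forests and assumptions. They are not minimax bounds over all estimators.

## 2 Methodology

### 2.1 Alexandrov splits in Wasserstein space

Let $\mathcal M_X=\mathcal W_2(\mathbb R)$, and write $Q_x\in L^2(0,1)$ for the quantile function of $x$. At a deterministic anchor $\mu$, the Alexandrov score is
$$
h_\mu(x,\beta)=\langle Q_x-Q_\mu,\,Q_\beta-Q_\mu\rangle .
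$$
A *split* is a set $\{x:h_\mu(x,\beta)\le c\}$ with $\beta\in\mathcal M_X$ and $c\in\mathbb R$.

Let $H(\varepsilon)$ be the logarithm of the least number of brackets $A^-\subseteq A\subseteq A^+$ that cover all splits and whose *gaps* $A^+\setminus A^-$ have probability at most $\varepsilon$. The inclusions need only hold on a common set of full probability.

### 2.2 Trees, forests and greedy rules

A tree is grown to depth $K$ on $N$ observations, using splits that leave observations in both children. A node with no such split is carried down unchanged. Write $\mathcal L_k$ for the partition at depth $k$, $|A|$ for the number of training observations in $A$, and $w_t=|t|/N$.

A forest uses $B$ subsamples of size $N$, drawn without replacement from $n$ independent observations and independently of their values. It averages the leaf weights and returns the weighted Fréchet mean $\widehat f$. Its risk is
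$$
\mathcal R=\mathbb E\int d_Y^2\{\widehat f(x),f^\star(x)\}\,dP_X(x).
$$

For a real variable $z$, the least-squares gain of a split $A$ at node $t$ is
$$
G_t(A;z)=\frac{|t\cap A|\,|t\setminus A|}{|t|}\,(\bar z_{t\cap A}-\bar z_{t\setminus A})^2 .
$$
For real responses, a rule is *$\kappa$-greedy* if its split $\widehat A_t$ always satisfies $G_t(\widehat A_t;Y)\ge\kappa\sup_AG_t(A;Y)$.

## 3 Theoretical properties

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $N$, $n$, $B$ or the depth.

### 3.1 Split entropy and dimension

**Assumption B1 (Split complexity).** For some $q>0$ and all $0<\varepsilon<1$, $H(\varepsilon)\le C_H\varepsilon^{-q}$.

Let $D(u)$ be the least dimension of a linear subspace $V\subseteq L^2(0,1)$ with $\Pr(Q_X\notin V)\le u$.

Under any probability measure on $\mathbb R^D$, affine halfspaces have bracketing entropy at most
$$
C(D+1)\log\{e(D+1)/\varepsilon\},\tag{1}
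$$
with $C$ absolute (Braverman et al., 2021; see also Haghtalab, Roughgarden and Shetty, 2020). Bracketing inside $V$ gives, for every anchor,
$$
H(2u)\le C\{D(u)+1\}\log[e\{D(u)+1\}/u].\tag{2}
$$
This is essentially Proposition A1 of Chen, Qiu and Yu. Our first result is a converse.

**Theorem 1 (Entropy controls dimension).** *If $\mu$ is atomless, then for every predictor law and $0<u<1$,*
$$
D(u)\le 4H(u/200)+4 .
$$

Thus Assumption B1 gives $D(u)\lesssim u^{-q}$. Summing the subspaces for $u=2^{-1},\ldots,2^{-j}$ recovers their nested-subspace condition with exponent $1/q$. The theorem quantifies the known failure of uniform convergence over halfspaces in infinite dimensions (Sazonov, 1963; Kuelbs and Zinn, 2013).

### 3.2 Improved convergence rate

The next four assumptions regroup Assumptions A4–A9 of Chen, Qiu and Yu. We say that they hold *up to depth $K$* if the conditions on the tree hold for $0\le k<K$, with constants independent of $N$.

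**Assumption B2 (Response geometry).** The space $\mathcal M_Y$ is compact and has an isometric Hilbert embedding $\Phi(y)=\sum_ja_jz_j(y)e_j$, with $(e_j)$ orthonormal and $\sup|z_j|=1$. For some $c_0>0$, almost every $x$ and all $\omega$,
$$
M(x,\omega)-M\{x,f^\star(x)\}\ge c_0d_Y^2\{\omega,f^\star(x)\}.
$$

A *ridge sum* is a finite sum $g=c+\sum_ig_i\{h_\mu(\cdot,\beta_i)\}$ with each $g_i$ of bounded variation. Its local variation $\mathcal V_\mu(g;t)$ is the infimum of $\sum_i\mathrm{TV}(g_i)$ over such representations. Here each variation is taken on the smallest interval containing the scores of $t\cap\operatorname{supp}P_X$.

**Assumption B3 (Local ridge approximation).** For a common $s>2$, each $m_j=\mathbb E\{z_j(Y)\mid X=\cdot\}$ is the $L^2(P_X)$ limit of deterministic ridge sums $g_{j,l}$ with
$$
\sup_l\mathbb E\sum_{t\in\mathcal L_k}\mathcal V_\mu(g_{j,l};t)^s\le V_j^s,\qquad \sum_ja_j^2(1+V_j^2)<\infty .
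$$

**Assumption B4 (Node sizes).** For some $\nu\ge s/(s-2)$, $\|\max_{t\in\mathcal L_k}w_t\|_{L^\nu}\lesssim2^{-k}$.

**Assumption B5 (Split compatibility).** There are $c_j\in(0,1]$ with $\sum_ja_j^2V_j^2/c_j<\infty$ such that, for every $t\in\mathcal L_k$, the expectation of $G_t(\widehat A_t;z_j)$ given the data and the earlier splits is at least $c_j\sup_AG_t(A;z_j)$.

Define
$$
K_\mu(N)=\begin{cases}\left\lfloor \dfrac{s}{s+2q+2}\log_2\dfrac{N}{\log N}\right\rfloor,&\mu\text{ atomless},\\[3mm] \left\lfloor \dfrac{s}{(q+1)(s+2)}\log_2N\right\rfloor,&\text{otherwise}.\end{cases}
$$

**Theorem 2 (Forest upper bounds).** *Suppose Assumptions B1–B4 hold up to depth $K\ge1$, and let $N\ge2$.*

*(i) If $\mu$ is atomless, then*
$$
\mathcal R\lesssim4^{-K/s}+(2^K\log N/N)^{1/(q+1)}.
$$
*At $K=K_\mu(N)$ this is of order $(\log N/N)^{2/(s+2q+2)}$.*

*(ii) For every anchor, $\mathcal R\lesssim4^{-K/s}+2^KN^{-1/(q+1)}$. If $\mu$ has an atom and $K=K_\mu(N)$, this is of order $N^{-2/\{(q+1)(s+2)\}}$.*

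Part (ii) is case (ii) of their Theorem 2, with Assumption B5 removed. Part (i) improves on it because one exceptional set serves all the splits of a tree, whereas bracketing alone charges one gap per split.

### 3.3 Matching lower bounds

**Theorem 3 (Forest lower bounds).** *Fix $s>2$, $q>0$, $\kappa\in(0,1)$ and $\mu\in\mathcal W_2(\mathbb R)$. There are a law of $(X,Y)$, not depending on $N$, and a deterministic $\kappa$-greedy rule with the following properties. The predictors are distributions on $[0,1]$, $\mathcal M_Y=[-2,2]$, and Assumptions B1–B5 hold up to depth $K_\mu(N)$. For all large $N$, every $K\le\log_2N$, every $B\ge1$ and every $n\ge N$,*
$$
\mathcal R\gtrsim\begin{cases}N^{-2/(s+2q+2)}(\log N)^{-C},&\mu\text{ atomless},\\ N^{-2/\{(q+1)(s+2)\}},&\text{otherwise},\end{cases}
$$
*where $C$ depends only on $s$ and $q$.*

Chen, Qiu and Yu call a depth admissible if every earlier node is split. This requires $K\le\log_2N$, so Theorem 3 covers all such depths. In our examples, every node is split up to depth $K_\mu(N)$ with probability $1-O(N^{-s/(s-2)})$. Otherwise, and at greater depths, the convention of Section 2.2 applies. We make no claim for exact empirical maximization of the least-squares gain or of their pairwise-dispersion gain.

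The same method treats the Euclidean exponent if the noise may depend on $N$.

**Proposition 1 (Euclidean predictors).** *Fix $s>2$ and $\kappa\in(0,1)$. There are laws depending on $N$, with predictors in a cube of fixed dimension and $Y\in[-2,2]$, and a $\kappa$-greedy rule with affine splits, such that the following holds. Assumptions B2–B5 hold up to depth $\lfloor\frac s{s+2}\log_2\{N/\log(eN)\}\rfloor$, and $\mathcal R\gtrsim N^{-2/(s+2)}$ for all large $N$ and all $K\le\log_2N$, $B\ge1$ and $n\ge N$.*

## 4 Extremal examples

### 4.1 A common signal and tree rule

Fix an even integer $d>s$ and a positive integer $b$ with $b\sum_{m\ge1}2^{-bm/s}\le1/2$. Fix $\eta\in(0,1/10]$ with
$$
(1-3\eta)^2\ge\kappa(1+3\eta)^2.\tag{3}
$$

Let $U$ be uniform on $[0,1]^d$. Read its binary digits in blocks of length $b$, visiting the coordinates cyclically and using dyadic intervals closed on the right. Code the digits $0,1$ as $-1,1$, obtaining independent signs $\sigma_0,\sigma_1,\ldots$. A *rectangle of level $k$* fixes $\sigma_0,\ldots,\sigma_{k-1}$. It has volume $2^{-k}$ and side ratios at most $2^b$.

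All our examples have $Y=f(U)+\xi$, where $\mathbb E(\xi\mid X)=0$, $|\xi|\le1$ and
$$
f=\sum_{k\ge0}(-1)^k\theta_k\sigma_k,\qquad \theta_k=\frac{2^{-b\lfloor k/b\rfloor/s}}{b+1}.\tag{4}
$$
On a rectangle of level $k$, $f$ differs from its mean by at most $(b+1)\theta_k$. In particular $|f|\le1$.

The tree rule attaches a level to each node, starting from zero. At a node of level $k$, the *dyadic split* separates the two values of $\sigma_k$ by thresholding one coordinate of $U$.

- If the dyadic split has two nonempty children and at least $\kappa$ times the best gain, the rule takes it. The children have level $k+1$.
- Otherwise the rule takes a measurably chosen best split. The children keep level $k$.

This rule is $\kappa$-greedy, so Assumption B5 holds with $c_1=\kappa$. Assumption B2 holds with $z_1(y)=y/2$ and $c_0=1$.

### 4.2 Nuisance variables

The following lemma encodes $U$ and further variables in a distribution. It also shows how an atom restricts the splits.

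**Lemma 1 (Encoding features).** *Let $\chi_1,\chi_2,\ldots$ be bounded random variables. There is a random distribution $X$ on $[0,1]$ that generates the same sigma-field and whose scores have the form $c+\sum_lw_l\chi_l$, with $\sum_l|w_l|\|\chi_l\|_\infty<\infty$. If $\mu$ is atomless, every finitely supported $w$ occurs up to a positive factor. If $\mu$ has an atom, every score has $w\ge0$, and every finitely supported $w\ge0$ occurs.*

Below, $U$, $I$ and $Z$ are independent.

**Example 1 (Atomless anchor).** Let $\Pr(I=j)=p_j\propto(j2^j)^{-1/q}$ for $j\ge1$, and let $Z$ be uniform on $[0,1]$. The features are
$$
U_1,\ldots,U_d,\qquad \mathbf 1\{I=j\}Z^r\quad(j\ge1,\ 0\le r\le2^{j+1}).
$$
Put $\lambda=14q+11+3/q$. Given $X$, let $\xi=\pm1$ with probability $I^{-\lambda}/2$ each, and $\xi=0$ otherwise.

**Example 2 (Anchor with an atom).** Let $I$ be Bernoulli with mean $\pi=\eta/(b+1)^2$, let $Z$ be uniform on $[0,1]$, and let $\xi$ be an independent symmetric sign. For a small constant $\delta>0$, the features are
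$$
\pm U_i,\qquad\pm I,\qquad I\Big\{\sum_{i=1}^d(U_i-u_i)^d+\delta2^{-j/q}\mathbf 1_F(Z)\Big\}.
$$
Here $u\in[0,1]^d$ is rational, $j\ge0$, and $F$ is any union of dyadic intervals of length $2^{-j}$.

**Example 3 (Euclidean predictors).** Let $X=(U,Z,Z^2)$ with $Z$ uniform on $[0,1]$. Put $\tau=N^{-1/(s+2)}$. Independently of $X$, let $\xi=\pm1$ with probability $\tau/2$ each, and $\xi=0$ otherwise.

In each example the tree first follows the dyadic partition. Below a critical level, cutting off a few noisy observations gains more than the next dyadic split. The supply of such observations outlasts the remaining depth, so every tree misses the same term of (4).

## Appendix 1

### Entropy, upper bounds and encoding

**Proof of Theorem 1.** Since $\mu$ is atomless, $\varphi\mapsto\varphi\circ Q_\mu$ is an isometry from $L^2(\mu)$ onto $L^2(0,1)$. The images of the bounded Lipschitz functions therefore form a dense linear subspace $\mathcal D$. For $v\in\mathcal D$ and small $a>0$, the function $Q_\mu+av$ is nondecreasing, so $av=Q_\beta-Q_\mu$ for some $\beta$.

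If $Q_{x_1},\ldots,Q_{x_m}$ are linearly independent, then $v\mapsto(\langle Q_{x_i},v\rangle)_{i\le m}$ maps $\mathcal D$ onto $\mathbb R^m$. Hence the splits shatter $x_1,\ldots,x_m$.

Put $H=H(u/200)$, which we may assume finite, and suppose $m=\lceil4H+4\rceil\le D(u)$. Draw $n_0=\lceil2m/u\rceil\le3m/u$ independent predictors. While the span of their quantile functions has dimension below $m$, each new draw enlarges it with conditional probability greater than $u$. By Chernoff's bound, the sample contains $m$ linearly independent quantile functions with probability at least $1-e^{-m/4}$.

A given gap contains $m/2$ or more sample points with probability at most $(6e/200)^{m/2}\le e^{-m}$. As $e^{-m/4}+e^{H-m}<1$, some sample contains $m$ shattered points and has fewer than $m/2$ points in every gap. Counting subsets gives $2^m\le e^H2^{m/2}$. This implies $m\le3H$, a contradiction. ∎

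**Proof of Theorem 2.** Let $m_\Phi(x)=\mathbb E\{\Phi(Y)\mid X=x\}$, and let $\widehat m_\Phi$ be its forest-weighted estimate. The prediction minimizes $\|\widehat m_\Phi-\Phi(\omega)\|^2$, so Assumption B2 yields
$$
c_0d_Y^2(\widehat f,f^\star)\le2\langle\widehat m_\Phi-m_\Phi,\Phi(\widehat f)-\Phi(f^\star)\rangle .
$$
By the Cauchy–Schwarz and Jensen inequalities,
$$
\mathcal R\le4c_0^{-2}\sum_ja_j^2\,\mathbb E\|\widehat m_j-m_j\|_P^2,
$$
where $\widehat m_j$ is the estimate from one tree. We write $\|\cdot\|_P$ and $\|\cdot\|_N$ for the population and empirical $L^2$ norms. Fix $j$, drop it from the notation, and put $\xi=z(Y)-m(X)$.

We use the standard least-squares argument (Györfi et al., 2002). Suppose $P_X(S_0^c)\le u$ and the splits restricted to $S_0$ have $e^{H_0}$ brackets of size $\varepsilon$. Let $\mathcal F$ contain all $[-1,1]$-valued functions that are constant on the leaves of some depth-$K$ tree. Group its members by the brackets of their splits and by their leaf values rounded to precision $1/N$. There are at most $e^L$ groups, with $L\asymp2^K(H_0+\log N)$.

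Choose a representative $g_0$ of each group, and let $E_0$ be the union of $S_0^c$ and the group's gaps. Every member $g$ of the group satisfies
$$
|g-g_0|\le N^{-1}+2\cdot\mathbf 1_{E_0},\qquad P_X(E_0)\le u+2^K\varepsilon .
$$
Apply Bernstein's inequality and a union bound to $(g_0-m)^2$, $\xi(g_0-m)$ and $\mathbf 1_{E_0}$. The first two have variance $O(\|g_0-m\|_P^2)$. We obtain a random $\zeta\ge0$ with $\mathbb E\zeta\lesssim u+2^K\varepsilon+L/N$ such that, for all $g\in\mathcal F$,
$$
\|g-m\|_P^2\le2\|g-m\|_N^2+\zeta,\qquad|\langle\xi,g-m\rangle_N|\le\tfrac14\|g-m\|_N^2+\zeta .
$$

Let $\Pi m$ be the empirical projection of $m$ onto functions constant on the cells of $\mathcal L_{K-1}$. Since $\|z-\widehat m\|_N\le\|z-\Pi m\|_N$, these inequalities give
$$
\|\widehat m-m\|_N^2\le3\|\Pi m-m\|_N^2+8\zeta .
$$
The oscillation of a ridge sum $g_l$ over the observations in $t$ is at most $\mathcal V_\mu(g_l;t)$. Therefore
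$$
\|\Pi m-m\|_N^2\le2\|m-g_l\|_N^2+2\sum_{t\in\mathcal L_{K-1}}w_t\mathcal V_\mu(g_l;t)^2 .
$$
By Hölder's inequality and Assumptions B3–B4, the last sum has expectation at most
$$
V_j^2\Big(\mathbb E\sum_tw_t^{s/(s-2)}\Big)^{1-2/s}\le V_j^2\Big(\mathbb E\max_tw_t^{2/(s-2)}\Big)^{1-2/s}\lesssim V_j^24^{-K/s}.
$$
Letting $l\to\infty$ and summing over $j$,
$$
\mathcal R\lesssim4^{-K/s}+u+2^K\{\varepsilon+(H_0+\log N)/N\}.\tag{A1}
$$

For (ii), take $S_0=\mathcal M_X$, $u=0$ and $\varepsilon=N^{-1/(q+1)}$.

For (i), take $u=(2^K\log N/N)^{1/(q+1)}$. We may assume $u<1$, since the risk is bounded. Theorem 1 supplies $S_0=\{x:Q_x\in V\}$ with $\dim V\lesssim u^{-q}$. With $\varepsilon=1/N$, (1) gives $H_0\lesssim u^{-q}\log N$, and (A1) becomes $\mathcal R\lesssim4^{-K/s}+u$. ∎

**Proof of Lemma 1.** Set $Q_X(u)=u+\sum_l\delta_l\chi_le_l(u)$, where the $e_l$ are smooth and supported in disjoint open subintervals of $(0,1)$. Choose $\delta_l>0$ with
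$$
\sum_l\delta_l\|\chi_l\|_\infty(\|e_l\|_\infty+\|e_l'\|_\infty)\le1/2 .
$$
Then $Q_X$ increases from 0 to 1, and $w_l=\delta_l\langle e_l,Q_\beta-Q_\mu\rangle$.

If $\mu$ is atomless, take nonzero $e_l\ge0$. Since $Q_\mu$ is strictly increasing, composing it with a tent function gives an element of $\mathcal D$ that is positive on the $l$th interval and zero elsewhere. Finite linear combinations of these give the required weights.

If $\mu$ has an atom, place all the intervals where $Q_\mu$ is constant. Take $e_l=-\varphi_l'$ for nonzero smooth bumps $\varphi_l\ge0$. Then $w_l=\delta_l\int\varphi_l\,dQ_\beta\ge0$. Adding finitely many upward steps to $Q_\mu$ realizes any finitely supported $w\ge0$. ∎

## Appendix 2

### Properties of the signal

**Lemma A1.** *Let $R$ be a rectangle of level $k$.*

*(i) The function $f$ is a ridge sum, and $\mathcal V_\mu(f;R)\lesssim2^{-k/s}$.*

*(ii) Let $A=\{a^\top U+\psi\le0\}$, where $\psi$ is independent of $U$, and put $p=\Pr(A\mid R)$. Then*
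$$
\operatorname{cov}(f,\mathbf 1_A\mid R)^2\le\theta_k^2\,p(1-p),
$$
*with equality for the dyadic split.*

Thus the dyadic split exactly maximizes the population gain among all oblique splits of the cube.

*Proof.* (i) Each block of (4) is a step function of one coordinate, so $f$ is additive. Put $m_0=\lfloor k/b\rfloor$. Blocks $m<m_0$ are constant on $R$. Block $m\ge m_0$ has height at most $2^{-bm/s}$ and at most $2^{b+b(m-m_0)/d}$ steps on the relevant side of $R$. Since $d>s$, the variations sum to $O(2^{-k/s})$.

(ii) Suppose that $r$ signs of block $m_0$ remain free. Regard them as the first $r$ digits of a uniform variable $v$ on $(0,1)$, independent of the other signs and of $\psi$. On $R$,
$$
f-\mathbb E(f\mid R)=\pm\theta_k\{g_r(v)+W\},\qquad g_r=\sum_{l<r}(-1)^l\sigma_{k+l},
$$
where $W$ is centred, independent of $v$ and bounded by $1/2$. The Takagi-type function $\Lambda_r(w)=\int_w^1g_r$ satisfies $\Lambda_0=0$ and
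$$
\Lambda_r(w)=\min(w,1-w)-\tfrac12\Lambda_{r-1}(2w\bmod1).
$$
Induction gives $0\le\Lambda_r(w)\le\min(w,1-w)$.

On $R$, the variable $a^\top U+\psi$ is a multiple of $\lfloor2^rv\rfloor$ plus a variable independent of $v$. Hence $\phi(v)=\Pr(A\mid v,R)$ is monotone. Passing to the complement if necessary, assume that it is nondecreasing. It is then the distribution function of some $\omega\in[0,1]$ with $\mathbb E\omega=1-p$.

Put $\bar p=\min(p,1-p)$ and $\alpha=\mathbb E|\omega-1/2|\ge1/2-\bar p$. Conditionally on $R$,
$$
|\mathbb Eg_r\mathbf 1_A|=\mathbb E\Lambda_r(\omega)\le\tfrac12-\alpha,\qquad|\mathbb EW\mathbf 1_A|\le\tfrac12\int_0^1\min(\phi,1-\phi)\le\tfrac12\min(\alpha,\bar p).
$$
The sum of these bounds decreases in $\alpha$, so it is at most $\bar p+\frac12\min(1/2-\bar p,\bar p)$. This piecewise linear function is at most $\{\bar p(1-\bar p)\}^{1/2}$ at $\bar p=0,1/4,1/2$, and hence everywhere by concavity. The dyadic split has $p=1/2$ and covariance $\pm\theta_k/2$. ∎

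### A stalling lemma

Put $\ell=\log_2N$ and
$$
N_k=N2^{-k},\qquad\gamma_k=N_k\theta_k^2\asymp N2^{-k(1+2/s)},\qquad\Xi(A)=\sum_{i:X_i\in A}\xi_i .
$$
Let $\mathcal C$ consist of the intersections of at most $\ell$ splits or their complements. *With high probability* means with probability $1-O(N^{-\nu})$, where $\nu=s/(s-2)$.

Suppose a class of sets has at most $e^L$ brackets of size $E/N$, with $\ell^2\le L\le E$. Fix $\varphi=\varphi(X,Y)$ with $|\varphi|\le1$. Apply Bernstein's inequality to the lower endpoints and the gaps. With probability $1-O(e^{-L})$, uniformly over the class,
$$
\Big|\sum_{i:X_i\in A}\varphi_i-N\mathbb E\varphi\mathbf 1_A\Big|\lesssim\{LNP_X(A)\}^{1/2}+E.\tag{A2}
$$
Taking $\varphi=1$ and $\varphi=\xi$, and using $|\Xi(A)|\le|A|$, gives
$$
NP_X(A)\lesssim|A|+E,\qquad\Xi(A)^2/|A|\lesssim L+\min(E,E^2/|A|).\tag{A3}
$$
The constants in (A2) and (A3) are absolute.

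**Lemma A2 (Stalling).** *Let $k_0\le k_1\le\ell$ and $T$ depend on $N$, with $k_1\gtrsim\ell$ and $\gamma_{k_1}\gtrsim1$. Put $\rho=\theta_{k_1}^{3/2}$. Assume the following for every rectangle $R$ of level $k\le k_1$.*

- *(C0) Every split $A$ satisfies $\operatorname{cov}(f,\mathbf 1_A\mid R)^2\le(1+\eta)\theta_k^2p(1-p)$, where $p=\Pr(A\mid R)$.*
- *(C1) Under $P_X(\cdot\mid R)$, the splits have at most $\exp(N_k\rho)$ brackets of size $\rho$. Also, $T\le N_{k_1}\rho$.*

*Assume that the following hold with high probability.*

- *(C2) $\Xi(A\cap R)^2\le\eta^2\gamma_k|A\cap R|$ whenever $A$ is a split or its complement and $R$ has level $k<k_0$.*
- *(C3) $\Xi(A)^2\le\eta^2\gamma_{k_1}|A|$ whenever $A\in\mathcal C$ lies in a rectangle of level $k_0$ and $|A|\ge T$.*
- *(C4) Whenever $t\in\mathcal C$ lies in a rectangle of level $k_1$ and omits at most $\ell T$ of its observations, some split of $t$ has a child with at least $4\gamma_{k_1}/\kappa$ observations, all with $\xi_i=1$.*

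*Then the rule of Section 4.1 satisfies Assumptions B3–B4 up to depth $k_0$. Moreover, $\mathcal R\ge\theta_{k_1}^2/4$ for large $N$ and all $K\le\ell$, $B\ge1$ and $n\ge N$.*

*Proof.* Since $k_1\gtrsim\ell$, $\rho$ is polynomially small. For each rectangle $R$ of level $k\le k_1$, apply (A2) to the splits and their complements restricted to $R$, with $L=E=2N_k\rho$. Use $\varphi=1$ and $\varphi=\mathbf 1_R\{f-\mathbb E(f\mid R)\}/\{(b+1)\theta_k\}$. We work on the high-probability event where these bounds and (C2)–(C4) hold.

*Step 1: signal gains.* Let $t\subseteq R$ omit at most $\ell T=o(N_k)$ observations of $R$. Then $|t|=\{1+o(1)\}N_k$. Uniformly in $A$, the empirical proportion $\widehat p$ of $A$ in $t$ and the empirical covariance of $\mathbf 1_A$ with $f/\theta_k$ are within $o(1)$ of their population values on $R$.

If $\min(\widehat p,1-\widehat p)\le\{8(b+1)^2\}^{-1}$, the oscillation bound for $f$ gives $G_t(A;f)\le\gamma_k$. Otherwise (C0) applies with a denominator bounded away from zero. In either case,
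$$
G_t(A;f)\le(1+\eta)^2\gamma_k .
$$
The dyadic split has signal gain $\{1+o(1)\}\gamma_k$, and both its children contain more than $T$ observations.

*Step 2: adding the noise.* The map $z\mapsto G_t(A;z)^{1/2}$ is a seminorm, and
$$
G_t(A;\xi)\le\frac{\Xi(t\cap A)^2}{|t\cap A|}+\frac{\Xi(t\setminus A)^2}{|t\setminus A|}.
$$
Suppose either that $k<k_0$ and $t=R$, or that $k\ge k_0$, $t$ is a node of depth below $K$, and both children contain at least $T$ observations. Then (C2) or (C3) gives $G_t(A;\xi)\le2\eta^2\gamma_k$. Consequently,
$$
G_t(A;Y)\le(1+3\eta)^2\gamma_k,\qquad G_t(\text{dyadic};Y)\ge(1-3\eta)^2\gamma_k.\tag{A4}
$$

*Step 3: the first $k_0$ levels.* By (3) and (A4), the rule takes only dyadic splits until depth $k_0$. For $k\le k_0$, the partition $\mathcal L_k$ therefore consists of the rectangles of level $k$. Hence $\max_tw_t\le2^{1-k}$, and $\sum_t\mathcal V_\mu(f;t)^s\lesssim1$ by Lemma A1.

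Off our event, $\max_tw_t\le1$ and $\sum_t\mathcal V_\mu(f;t)^s\lesssim N$. The exceptional probability is $O(N^{-\nu})$, so Assumptions B3–B4 follow.

*Step 4: the later levels.* Call the nodes at depth at most $k_0$ *main*. We extend this class downwards, maintaining the property that a main node of depth $j$ has level at most $k_1$ and omits at most $jT$ observations of its rectangle.

If the dyadic split is accepted at a main node, call both children main. If it is rejected, (3) and (A4) show that the best split has a child with fewer than $T$ observations. Call that child *small* and the other one main.

It remains to see that the dyadic split is always rejected at level $k_1$. There $f$ has oscillation $o(1)$, and $\bar\xi_t=o(1)$ by (C3). The split in (C4) thus has gain at least $\{1-o(1)\}4\gamma_{k_1}/\kappa$. By (A4), the dyadic gain is at most $2\gamma_{k_1}$, which forces rejection.

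*Step 5: the bias.* The main nodes attached to one rectangle $R$ form a chain, and so produce at most $\ell$ small children. Each small child lies in a set $A\cap R$ with $|A\cap R|\le(\ell+1)T$, where $A$ is a split or its complement. By (C1) and (A3), its probability is $O\{\ell\rho P_X(R)\}$. Summing over rectangles and levels, the small children have total probability $O(\ell^3\rho)=o(\theta_{k_1})$.

The rectangles of the main leaves partition the cube. Outside the small children, the tree prediction therefore agrees with a bounded function of $\sigma_0,\ldots,\sigma_{k_1-1}$. Its inner product with $\sigma_{k_1}$ in $L^2(P_X)$ is consequently $o(\theta_{k_1})$. The same holds in expectation, because $\theta_{k_1}\gtrsim N^{-1/2}$ and $\nu>1$.

For responses in an interval, the forest is the average of its trees, each trained on $N$ independent observations. Since $|\langle f,\sigma_{k_1}\rangle_P|=\theta_{k_1}$,
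$$
\mathcal R\ge\{\mathbb E\langle\widehat f-f,\sigma_{k_1}\rangle_P\}^2\ge\theta_{k_1}^2/4 .\qquad∎
$$

## Appendix 3

### Proof of Theorem 3 for an atomless anchor

Consider Example 1. On $\{I\le j\}$, $Q_X$ lies in a subspace of dimension $O(2^j)$, and $\Pr(I>j)\lesssim p_j$. By (2), $H(Cp_j)\lesssim j2^j\asymp p_j^{-q}$. This proves Assumption B1, and the same bound holds conditionally on any rectangle. Lemma A1(ii) gives (C0).

*Choice of levels.* Put $E_k=(N_k\ell^{-\lambda-1/q})^{q/(q+1)}$, so that
$$
N_k(\ell E_k)^{-1/q}=\ell^\lambda E_k.\tag{A5}
$$
The ratio $\gamma_k/E_k$ decreases in $k$ and satisfies
$$
\gamma_k/E_k\asymp\big\{\ell^{\lambda q+1}N\,2^{-k(s+2q+2)/s}\big\}^{1/(q+1)}.
$$
Let $k_0$ be the last level at which it is at least $\ell^3$, and $k_1$ the first at which it is at most $\ell^{-4}$. Since $\lambda q+1>3(q+1)$, we have $k_0\ge K_\mu(N)$ for large $N$. Also,
$$
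E_{k_0}\lesssim\ell^{7q}E_{k_1},\qquad\gamma_{k_1}\asymp\ell^{-4}E_{k_1},\qquad2^{k_1}\asymp(\ell^{\lambda q+1}N)^{s/(s+2q+2)}.\tag{A6}
$$
In particular, $\log E_k\asymp\ell$ for all $k\le k_1$.

Take $T=\ell^{14q+9}E_{k_1}$. Both $T/N_{k_1}$ and $N_{k_1}^{-1/(q+1)}$ equal $\theta_{k_1}^2$ up to powers of $\ell$. They are therefore $o(\rho)$, which gives (C1).

*Noise bounds.* Condition on the predictors. By Sauer's lemma, $\mathcal C$ induces at most $\exp(C\ell^22^j)$ subsets of the observations with $I=j$. Bernstein's inequality gives, with high probability and for all $j$ and $A\in\mathcal C$,
$$
|\Xi(A\cap\{I=j\})|\lesssim\ell(2^jj^{-\lambda}|A|)^{1/2}+\ell^22^j .
$$
Let $A$ lie in a rectangle of level $k\le k_1$, and sum this bound over $2^j\le E_k$. By (A5), the number of observations in the rectangle with $2^I>E_k$ and $\xi\ne0$ has unconditional mean $O(E_k)$. With high probability it is $O(E_k)$ in every such rectangle. Using also $|\Xi(A)|\le|A|$,
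$$
\Xi(A)^2/|A|\lesssim\ell^{2-\lambda}E_k+\min(|A|,\ell^4E_k^2/|A|).
$$
For $k\le k_0$, this is $O(\ell^2E_k)=o(\gamma_k)$, proving (C2). For $k=k_0$ and $|A|\ge T$, (A6) makes it $O(\ell^{-5}E_{k_1})=o(\gamma_{k_1})$, proving (C3).

*Supply of noisy observations.* Choose $j$ with $2^j\asymp\ell^{-3}E_{k_1}$. By (A5), with high probability every rectangle of level $k_1$ contains at least a constant times $\ell^\lambda E_{k_1}$ observations with $I=j$. Since $\ell T=o(\ell^\lambda E_{k_1})$, the same is true of every $t$ in (C4).

Given the predictors, a fixed subset of that size contains at least $cE_{k_1}$ observations with $\xi=1$, except with probability $e^{-cE_{k_1}}$. Only $\exp(CE_{k_1}/\ell)$ subsets are induced by $\mathcal C$, so the conclusion holds simultaneously for all such $t$.

Select $2^j$ of these observations. For small $a>0$, the split
$$
\mathbf 1\{I=j\}\Big\{\prod_{i\text{ selected}}(Z-Z_i)^2-2a\Big\}\le-a
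$$
isolates exactly them. As $2^j/\gamma_{k_1}\to\infty$, (C4) holds. Lemma A2 and (A6) now give
$$
\mathcal R\gtrsim4^{-k_1/s}\asymp(\ell^{\lambda q+1}N)^{-2/(s+2q+2)}.\qquad∎
$$

### Proof of Theorem 3 for an anchor with an atom

Consider Example 2. On $\{I=0\}$, every split is an affine halfspace in $U$. On $\{I=1\}$, nonnegativity of the weights shows that a split is either such a halfspace or has the form
$$
\{S(U)+\psi(Z)\le0\},\qquad S(u)=\sum_{i=1}^dS_i(u_i).
$$
Here each $S_i$ is a convex monic polynomial of degree $d$. The function $\psi$ takes values in $[0,\delta]$ and oscillates by at most $\delta2^{-j/q}$ on every dyadic interval of length $2^{-j}$.

*Entropy.* These functions $\psi$ have uniform $\varepsilon$-entropy $O\{(\delta/\varepsilon)^q\}$, by the argument of Kolmogorov and Tikhomirov (1959). Indeed, for $\varepsilon<\delta$, take the least $J$ with $\delta2^{-J/q}\le\varepsilon/2$. Record the infimum of $\psi$, to precision $\varepsilon/2$, on each dyadic interval of level $j\le J$. Given the record for its parent, an interval has $O(2^{(J-j)/q})$ possible records. The total entropy is of order at most $\sum_{j\le J}2^j(J-j+1)\lesssim2^J$.

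Next let $v(t)$ be the volume of $\{S\le\min S+t\}$ in $\mathbb R^d$. A monic polynomial of degree $d$ has modulus at most $t$ only within distance $t^{1/d}$ of a root. Hence $v(t)\le(2d)^dt$. Convexity gives $v(t)\ge\{t/(t+\varepsilon)\}^dv(t+\varepsilon)$, and so
$$
v(t+\varepsilon)-v(t)\le d(2d)^d\varepsilon .
$$
If $\|\psi-\psi_0\|_\infty\le\varepsilon$, the split lies between $\{S+\psi_0\le-\varepsilon\}$ and $\{S+\psi_0\le\varepsilon\}$, whose probabilities differ by $O(\varepsilon)$. For fixed $\psi_0$, these sets are halfspaces in the $d^2+1$ coordinates $U_i^r$ and $\psi_0(Z)$. Bracketing them by (1) gives
$$
H(\varepsilon)\le C(\delta/\varepsilon)^q+C\log(e/\varepsilon),\tag{A7}
$$
with $C$ independent of $\delta$. Assumption B1 follows.

*Condition (C0).* Put $p_i=\Pr(A\mid R,I=i)$. Use Lemma A1(ii) when $I=0$ and the Cauchy–Schwarz inequality when $I=1$. Since $f$ is independent of $I$,
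$$
\theta_k^{-1}|\operatorname{cov}(f,\mathbf 1_A\mid R)|\le(1-\pi)\sqrt{p_0(1-p_0)}+\pi(b+1)\sqrt{p_1(1-p_1)} .
$$
By Cauchy–Schwarz and concavity, the square of the right side is at most $\{1+\pi(b+1)^2\}p(1-p)$. This is (C0).

*Condition (C2).* Put $k_0=K_\mu(N)$ and $E_*=(\delta N)^{q/(q+1)}$. Apply (A7) at $\varepsilon=E_*/N$. Then (A3) gives $\Xi(A\cap R)^2\le C'E_*|A\cap R|$ for large $N$, with $C'$ independent of $\delta$. For $k\le k_0$ we have $\gamma_k\gtrsim N^{q/(q+1)}$. A sufficiently small fixed $\delta$ therefore gives (C2).

*Conditions (C1) and (C3).* Let $k_1-k_0$ be a constant, chosen below, and put $T=\ell^{3+4/q}E_*$. Then $\gamma_{k_1}\asymp E_*$, so $E_*/N_{k_1}\asymp\theta_{k_1}^2$. The brackets just used give (C1).

Now apply (A7) at $\varepsilon=\ell^{2/q}E_*/N$ and intersect brackets. The class $\mathcal C$ satisfies (A3) with $L\asymp E_*/\ell$ and $E=\ell^{1+2/q}E_*$. For $|A|\ge T$ we obtain $\Xi(A)^2/|A|\lesssim E_*/\ell$, proving (C3).

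*Condition (C4).* Choose $j$ with $2^j\asymp E_*$, and put $\varepsilon=\delta2^{-j/q}\asymp E_*/N$. The sets
$$
O_u=\Big\{\sum_i(U_i-u_i)^d\le\varepsilon/2\Big\}
$$
have volume of order $\varepsilon$. A rectangle of level $k_1$ contains of order $N_{k_1}/E_*$ disjoint ones with rational centres. Divide each $O_u\cap\{I=1\}$ into $2^j$ *bins*, according to the dyadic interval containing $Z$. The rectangle then contains of order $N_{k_1}$ bins, each with probability of order $1/N$.

Call a bin *good* if it contains exactly one observation and that observation has $\xi=1$. Condition on the number of observations in the rectangle, which is $\{1+o(1)\}N_{k_1}$ with high probability. The number of good bins has mean of order $N_{k_1}$, and it changes by at most two when one observation changes. By the bounded-differences inequality, with high probability it is of order $N_{k_1}$ in every rectangle.

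Deleting $\ell T=o(N_{k_1})$ observations therefore leaves some $O_u$ with at least $cE_*$ intact good bins. The constant $c>0$ does not depend on $k_1-k_0$. Let $F$ be the union of the intervals of these bins. The split
$$
I\Big\{\sum_i(U_i-u_i)^d+\varepsilon\mathbf 1_{F^c}(Z)\Big\}-\varepsilon I\le-\varepsilon/2
$$
selects exactly these bins. Choosing $k_1-k_0$ so that $4\gamma_{k_1}/\kappa\le cE_*$ proves (C4). Lemma A2 gives
$$
\mathcal R\gtrsim4^{-k_1/s}\asymp N^{-2/\{(q+1)(s+2)\}}.\qquad∎
$$

### Proof of Proposition 1

Consider Example 3. Let $k_0$ be the depth in the proposition, let $k_1$ be the first level with $\gamma_k\le\kappa/4$, and put $T=\ell^5$. Then $\gamma_{k_0}\gtrsim\ell$, $\gamma_{k_1}\asymp1$ and $N_{k_1}\asymp\theta_{k_1}^{-2}\asymp N^{2/(s+2)}$. Lemma A1 and (1) give (C0) and (C1).

The class $\mathcal C$ induces at most $\exp(C\ell^2)$ subsets of the sample. Bernstein's inequality gives $|\Xi(A)|\lesssim\ell(\tau|A|)^{1/2}+\ell^2$ uniformly, with high probability. This proves (C3), and also (C2) for sets with at least $T$ observations.

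The sets in (C2) induce only $N^{O(1)}$ subsets of the sample. A subset with fewer than $T$ observations contains $r$ or more nonzero errors with probability at most $(T\tau)^r$. For a large constant $r$, with high probability all such sets satisfy $\Xi(A)^2/|A|\le r=o(\gamma_{k_0})$. This completes (C2).

Finally, with high probability every rectangle of level $k_1$ contains of order $\tau N_{k_1}\asymp N^{1/(s+2)}$ observations with $\xi=1$. After $\ell T$ deletions at least one remains, and thresholding $(Z-Z_i)^2$ isolates it. Since $4\gamma_{k_1}/\kappa\le1$, (C4) holds. Lemma A2 gives $\mathcal R\gtrsim N^{-2/(s+2)}$. ∎
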